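# The Dual Closure Condition for the Vibrating String with Applications

Claude

*Autonomous unpublished manuscript*

Burachik and Jeyakumar derived the Clarke-Ekeland dual least action principle for the inclusion $0\in Au+\partial f(u)$ from the closedness of $\operatorname{Epi}f+\operatorname{Ker}A\times\mathbb R_+$. We determine when this set is closed for the $2\pi$-periodic wave operator $A$ on $(0,\pi)$, with Dirichlet or Neumann conditions, and for $f(u)=\int (j(u)-hu)$ on $L^2$. Here $j$ is any non-affine proper lower semi-continuous convex function on $\mathbb R$, and $h$ is any $L^2$ function for which $\operatorname{dom}f^*$ meets the range of $A$. The set is closed if and only if $j$ satisfies a growth condition with critical exponent three and $h$ satisfies a condition of Landesman-Lazer type. We also characterize the interior point condition and the subdifferential sum formula in this setting, and show that the three properties are distinct. For Lipschitz $j$ the closure condition is exactly the solvability condition of Bahri and Brezis. As an application we find all $h\in L^2$ for which $Au+|u|^{q-2}u=h$, $1<q<2$, has a solution in $L^2$.

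*Keywords:* Closure condition, subdifferential sum formula, Clarke-Ekeland duality, vibrating string, Landesman-Lazer condition

*Mathematics Subject Classification:* 46N10, 49N15, 35L71, 35B10

## 1. Introduction

Let $A$ be a self-adjoint operator with closed range $R(A)$ in a Hilbert space, and let $f$ be a proper lower semi-continuous convex function whose conjugate is finite somewhere on $R(A)$. The dual least action principle [11, 2] looks for solutions of
$$0\in Au+\partial f(u)\tag{1}$$
among the critical points of a functional defined on $R(A)$. The passage from a critical point back to a solution rests on the last of the following three conditions.

- **(I)** $\operatorname{cone}(\operatorname{dom}f^*-R(A))$ is a closed subspace.
- **(II)** $\operatorname{Epi}f+\operatorname{Ker}A\times\mathbb R_+$ is closed.
- **(III)** $\partial(f^*+\delta_{R(A)})(y)=\partial f^*(y)+\operatorname{Ker}A$ for all $y\in R(A)\cap\operatorname{dom}f^*$.

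Condition (I) is the interior point condition of Attouch and Brezis [1]. Burachik and Jeyakumar [10, Theorem 3.1, Proposition 3.2 and Section 5] introduced the closure condition (II) and showed that (I) $\Rightarrow$ (II) $\Rightarrow$ (III). They mention nonlinear wave equations as a motivation and sublinear functions as a gain, but they do not test (II) on a differential operator. We ask when (II) holds for the vibrating string
$$u_{tt}-u_{xx}+\partial j(u)\ni h,\qquad 0<x<\pi,\qquad u(x,t+2\pi)=u(x,t),\tag{2}$$
where $\operatorname{Ker}A$ is infinite dimensional.

The question does not seem to have been considered. The later theory of regularity conditions is largely abstract (see [5]). The theory of (2) uses a priori bounds on the kernel component of a solution. These go back to Rabinowitz [15], Brezis and Nirenberg [9] and Bahri and Brezis [3], and they were combined with the dual action in [7]; see the survey [6]. They are $L^\infty$ bounds for bounded data, whereas (II) involves all square integrable data. Closely related estimates occur in regularized optimal transport, where one has bounded dual potentials for bounded costs [12] and integrable potentials for quadratic regularization [14].

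The purpose of this paper is to characterize each of (I), (II) and (III) for (2). We allow every non-affine convex $j$, every $h\in L^2$ compatible with the hypothesis on $f^*$ above, and Dirichlet or Neumann conditions. After a normalization of $j$, put $J(T)=j(T)+j(-T)$ in the Dirichlet case and $J(T)=2j(T)$ in the Neumann case. Condition (I) holds exactly when $J$ grows at least quadratically. Condition (III) holds exactly when $\min\{J(T),T^2\}/|T|^3$ decreases for large $|T|$, up to a constant factor, and $h$ satisfies a Landesman-Lazer condition. Condition (II) requires in addition a bound on the kinks of $j$.

The answer shows how much (II) gains over (I). For Lipschitz potentials (I) never holds, while (II) is equivalent to the condition on $h$ found by Bahri and Brezis [3]. The answer also depends on the boundary conditions. For the Toda potential $e^\xi-1-\xi$, all three conditions hold with fixed ends and all fail with free ends.

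Section 2 describes the kernel of $A$ and contains two reductions. Section 3 proves the characterization, and Section 4 evaluates it on classes of potentials. Section 5 returns to the dual action and to the solvability of (2).

## 2. Epigraphs and the Kernel of the Wave Operator

Let $H$ be the real $L^2$ space of $(0,\pi)\times(\mathbb R/2\pi\mathbb Z)$, with normalized measure, and let $A=\partial_t^2-\partial_x^2$. Put $\kappa=-1$ for Dirichlet conditions and $\kappa=1$ for Neumann conditions. The eigenfunctions of $A$ are $\sin(lx)e^{ikt}$, respectively $\cos(lx)e^{ikt}$, with eigenvalues $l^2-k^2$. Hence $R(A)=N^\perp$, where $N:=\operatorname{Ker}A$. The inverse $A_0^{-1}$ of $A$ on $R(A)$ is compact and has norm at most one. It maps into $L^\infty$, because $\sum_{l\ne|k|}(l^2-k^2)^{-2}<\infty$.

The characteristic coordinates $r=(t+x)/2\pi$, $s=(t-x)/2\pi$ identify $H$ with $L^2(\mathbb T^2)$, where $\mathbb T=\mathbb R/\mathbb Z$. We write $|E|$ for the measure of $E$. For $p\in L^1(\mathbb T)$ and $y\in H$, define
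$$Bp(r,s)=p(r)+\kappa p(s),\qquad B^*y(r)=\int\big(y(r,s)+\kappa y(s,r)\big)\,ds .$$
When $\kappa=-1$ we normalize $\int p=0$, which does not change $Bp$. Then
$$N=B(L^2(\mathbb T)),\qquad R(A)=\operatorname{Ker}B^*,\qquad 2\|p\|_2^2\le\|Bp\|_2^2,\qquad \|p\|_1\le2\|Bp\|_1 .\tag{3}$$
The two inequalities follow by expanding the square and by integrating $Bp$ in $s$.

Throughout, $j:\mathbb R\to[0,+\infty]$ is convex and lower semi-continuous, $j(0)=0$, and there are $c,\xi_0>0$ with
$$j(\xi)\ge c|\xi|\quad\text{for }|\xi|\ge\xi_0 .\tag{4}$$
For $h\in H$ we put
$$F(u)=\int j(u),\qquad f=F-\langle h,\cdot\rangle,\qquad J(T)=j(T)+j(\kappa T),$$
so that (1) is (2). We always assume that $R(A)\cap\operatorname{dom}f^*\neq\emptyset$, which is necessary for (1) to have a solution. Note that $f^*(y)=F^*(y+h)$. By [16], $F^*(z)=\int j^*(z)$, and $z\in\partial F(v)$ if and only if $z\in\partial j(v)$ a.e.

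The normalization of $j$ loses nothing in the study of (I)-(III). Given a non-affine proper lower semi-continuous convex $j$, choose $\tau_1\in\operatorname{int}\operatorname{dom}j^*$ and $\xi_1\in\partial j^*(\tau_1)$. Replace $j(\xi)$ by $j(\xi+\xi_1)-j(\xi_1)-\tau_1\xi$ and $h$ by $h-\tau_1$. This only translates $\operatorname{Epi}f$. We shall also use *reflection*, which replaces $j(\xi)$ by $j(-\xi)$ and all functions on $\mathbb T$ and $\mathbb T^2$ by their negatives.

Let $g=(f^*+\delta_{R(A)})^*$. This function is proper, is invariant under translations by $N$, and satisfies $g\le f$. By [10, formula (3)],
$$\operatorname{Epi}g=\operatorname{cl}(\operatorname{Epi}f+N\times\mathbb R_+).\tag{5}$$
So (II) says that for each $u\in\operatorname{dom}g$ there is $n\in N$ with $f(u+n)=g(u)$. The relation $y\in\partial g(u)$ means that $y\in R(A)$ and $g(u)+f^*(y)=\langle y,u\rangle$. For such $y$ and for $n\in N$,
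$$f(u+n)=g(u)\iff y+h\in\partial F(u+n).\tag{6}$$
Finally, for $u\in\operatorname{dom}g$ the proximal points $u_k=\operatorname{prox}_{g/k}u$ satisfy (see [4])
$$u_k\to u,\qquad g(u_k)\to g(u),\qquad\partial g(u_k)\ne\emptyset .\tag{7}$$

Our first lemma, a form of Minty's parametrization, reduces (III) to (II). Let $j_1(\xi)=\min_\zeta\{j(\zeta)+\frac12(\xi-\zeta)^2\}$ be the Moreau envelope of $j$. It satisfies our hypotheses, with other constants in (4). Its derivative is Lipschitz, and $j_1'(0)=0$. A subscript $1$ marks the objects built from $(j_1,h)$.

**Lemma 2.1.** *Condition (III) holds for $(j,h)$ if and only if (II) holds for $(j_1,h)$. Moreover, $g_1$ is finite and continuous, and $R(\partial F_1)=R(\partial F)$.*

**Proof.** We have $F_1^*=F^*+\frac12\|\cdot\|^2$. So $F_1^*$ and $F^*$ have the same domain, and so do their subdifferentials. This gives the last assertion. Passing from $j$ to $j_1$ adds $y+h$ to both sides of (III), so (III) is the same for both potentials. Since $g_1\le f_1\le\frac12\|\cdot\|^2-\langle h,\cdot\rangle$, the function $g_1$ is finite and continuous.

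Suppose that (III) holds for $j_1$, and let $u\in H$. Choose $y\in\partial g_1(u)$. Then $u\in\partial f_1^*(y)+N$, so $f_1(u+n)=g_1(u)$ for some $n\in N$, by (6). This is (II) for $j_1$. The converse is [10, Theorem 3.1]. □

The second lemma produces an integrable substitute for $n$. As is customary in transport duality, we use the theorem of Komlós [13]: a bounded sequence in $L^1$ has a subsequence whose arithmetic means converge a.e. to an integrable function.

**Lemma 2.2.** *Let $h=h_0+\theta z_0$ with $h_0\in R(A)$, $z_0\in\operatorname{dom}F^*$ and $0<\theta<1$. If $y\in\partial g(u)$, then there is $p\in L^1(\mathbb T)$ such that $v=u+Bp$ satisfies*
$$y+h\in\partial j(v)\ \text{ a.e.},\qquad(1-\theta)\int j(v)\le g(u)+\langle h_0,u\rangle+F^*(z_0).$$

**Proof.** By (5) there are $u_k\to u$, in $H$ and a.e., and $p_k\in L^2(\mathbb T)$ such that $v_k=u_k+Bp_k$ satisfies $\limsup f(v_k)\le g(u)$. The Fenchel-Young inequality gives
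$$(1-\theta)F(v_k)\le f(v_k)+\langle h_0,u_k\rangle+F^*(z_0).$$
By (3) and (4), $(p_k)$ is bounded in $L^1$. Passing to arithmetic means of a subsequence preserves these properties, by convexity. So we may assume that $p_k\to p$ a.e., with $p\in L^1$. Fatou's lemma gives the asserted inequality.

With $z=y+h$, we also have
$$\limsup\int\big(j(v_k)+j^*(z)-zv_k\big)=\limsup\big(f(v_k)+f^*(y)-\langle y,u_k\rangle\big)\le0 .$$
The integrands are non-negative. Hence $j(v)+j^*(z)=zv$ a.e., again by Fatou's lemma. □

## 3. The Closure Condition and the Sum Formula

In this section we characterize (I), (II) and (III) by two conditions on the potential and one on the forcing term. Put $m(T)=\min\{J(T),T^2\}$.

**(G)** There is $C\ge1$ such that
$$|\sigma|\le C\,\frac{J(T)}{|T|^3}\,\big(T^2+\xi^2+j(\xi)\big)\tag{8}$$
whenever $\sigma\in\partial j(\xi)$, $|T|\ge C$ and $J(T)\le T^2/C$.

**(G₀)** There is $C\ge1$ such that $m(S)/|S|^3\le C\,m(T)/|T|^3$ whenever $|S|\ge|T|\ge C$.

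**(L)** $h\in R(A)+\theta R(\partial F)$ for some $\theta\in(0,1)$.

Condition (L) holds for every $h\in R(A)$, and it implies that $R(A)$ meets $\operatorname{dom}f^*$.

**Theorem 3.1.** *Under the hypotheses of Section 2, the following statements hold.*

- *(a) Condition (I) holds if and only if $\liminf_{|T|\to\infty}J(T)/T^2>0$.*
- *(b) Condition (II) holds if and only if (G) and (L) hold.*
- *(c) Condition (III) holds if and only if (G₀) and (L) hold.*

Sufficiency in (b) rests on a pointwise estimate for the function $p$ of Lemma 2.2.

**Proposition 3.2.** *Assume (G), and let $0<\theta<1$ and $\Lambda\ge1$. Then there is a constant $K$ with the following property. Let $u,v_0,z,z_0\in H$, $p\in L^1(\mathbb T)$ and $v=u+Bp$ satisfy*
$$z\in\partial j(v),\quad z_0\in\partial j(v_0)\ \text{ a.e.},\qquad B^*(z-\theta z_0)=0 .$$
*Put $w=u^2+j(v)+v_0^2+j(v_0)$ and $a(r)=\big(1+\int(w(r,s)+w(s,r))\,ds\big)^{1/2}$. If $\|p\|_1\le\Lambda$ and $\int w\le\Lambda$, then $|p|\le Ka$ a.e. In particular, $\|p\|_2^2\le3\Lambda K^2$.*

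**Proof.** We have $a\ge1$ and $\int a^2\le3\Lambda$. We discard null sets of $r$ and $s$ without comment. For given $r$, put $T=p(r)/2$ and
$$X_r=\{s:\ |p(s)|>|T|/2\ \text{ or }\ w(r,s)+w(s,r)>T^2/4\}.$$
If $|p(r)|\ge La(r)$ for some $L>0$, then Chebyshev's inequality gives
$$|X_r|\le4\Lambda/L+16/L^2.\tag{9}$$
If $T>0$ and $s\notin X_r$, then
$$v(r,s)\ge T>|v_0(r,s)|,\qquad\kappa v(s,r)\ge T>|v_0(s,r)|,\tag{10}$$
and so $w(r,s)+w(s,r)\ge J(T)$. By reflection, the last inequality also holds for $T<0$.

Let $C$ be the constant in (G). Fix $L\ge\max\{4,2C,2\xi_0,\sqrt{8C}\}$ so large that the bound in (9) is at most $1/2$. If $|p(r)|\ge La(r)$, integration over $s\notin X_r$ gives $J(T)\le2a(r)^2$. Consequently,
$$|p(r)|\ge La(r)\ \Longrightarrow\ \text{(8) applies at }T=p(r)/2,\ \text{ and }\ c\le J(T)/|T|\le a(r).\tag{11}$$

Now suppose that $|p(r)|\ge Ka(r)$ with $K\ge L$. By reflection we may assume $T>0$. Put $\rho=J(T)/T^3$. We examine the integrand in $B^*(z-\theta z_0)(r)=0$.

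For $s\notin X_r$, (10) and the monotonicity of $\partial j$ give
$$z(r,s)\ge\max\{z_0(r,s),\,j(T)/T\},\qquad\kappa z(s,r)\ge\max\{\kappa z_0(s,r),\,j(\kappa T)/T\}.$$
So the integrand is at least $(1-\theta)\rho T^2$ outside $X_r$. Therefore
$$\tfrac12(1-\theta)\rho T^2\le\int_{X_r}\Big(|z_0(r,s)|+|z_0(s,r)|+z(r,s)^-+(\kappa z(s,r))^-\Big)ds,\tag{12}$$
where the superscript denotes the negative part.

Let $e$ be one of the points $(r,s)$, $(s,r)$. By (8), $|z_0(e)|\le C\rho(T^2+w(e))$. Suppose that the negative part in (12) belonging to $e$ is non-zero. Then $v(r,s)\le0$, respectively $\kappa v(s,r)\le0$. Since $p(r)>0$, this gives $|v(e)|\le|u(e)|+|p(s)|$. There are two cases.

If $p(s)^2\le w(e)+L^2a(s)^2$, then (8) at $T$ gives
$$|z(e)|\le4C\rho\,\big(T^2+w(e)+L^2a(s)^2\big).$$
Otherwise (11) applies to $s$. With $T'=p(s)/2$, we have $|v(e)|\le4|T'|$ and $j(v(e))\le4T'^2$. So (8) at $T'$ gives
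$$|z(e)|\le21C\,J(T')/|T'|\le21C\,a(s).$$

Insert these bounds in (12), and apply the Cauchy-Schwarz inequality to $\int_{X_r}a$. With $C_1$ depending only on $C$, $L$ and $\Lambda$, we obtain
$$(1-\theta)\rho T^2\le C_1\big(\rho T^2|X_r|+\rho\,a(r)^2+|X_r|^{1/2}\big).$$
Dividing by $\rho T^2\ge c$ yields
$$1-\theta\le C_1\big(|X_r|+4/K^2+|X_r|^{1/2}/c\big).$$
By (9) with $K$ in place of $L$, this is impossible when $K$ is large. □

For necessity we first turn (II) into a local bound.

**Lemma 3.3.** *Assume (II). Then there are $u_0\in H$, $z_0\in\partial F(u_0)$ and $\delta,M>0$ such that $z_0-h\in R(A)$, $f(u_0)=g(u_0)$, and*
$$\|u-u_0\|<\delta,\ \ g(u)<g(u_0)+\delta\ \Longrightarrow\ f(u+n)=g(u)\ \text{ for some }n\in N\text{ with }\|n\|\le M.$$

**Proof.** The graph of $g$ is $\operatorname{Epi}g\setminus\bigcup_k(\operatorname{Epi}g+(0,1/k))$. It is a $G_\delta$ subset of $H\times\mathbb R$, and hence a Baire space. By (II), it is covered by the sets
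$$\operatorname{Epi}f+\{(n,0):n\in N,\ \|n\|\le M\},\qquad M=1,2,\dots$$
These sets are closed, by weak compactness. So one of them contains a non-empty relatively open part of the graph. By (7), this part contains a point $(u_0,g(u_0))$ at which there is $y\in\partial g(u_0)$. The lower semi-continuity of $g$ now provides $\delta$.

Choose $n_0\in N$ with $f(u_0+n_0)=g(u_0)$. Replace $u_0$ by $u_0+n_0$ and $M$ by $M+\|n_0\|$. By (6), we may take $z_0=y+h$. □

**Proposition 3.4.** *Condition (III) implies (L).*

**Proof.** By Lemma 2.1 we may replace $j$ by $j_1$. Then (II) holds, $g$ is continuous, $j'$ is Lipschitz and $j'(0)=0$. Take $u_0,\delta,M$ from Lemma 3.3. After decreasing $\delta$, its conclusion holds whenever $\|u-u_0\|<\delta$.

Choose $\theta\in(0,1)$ with $(1-\theta)^{1/2}(\|u_0\|+M+1)<\delta$. Let $\bar n$ minimize $\theta F(u_0+n)-\langle h,n\rangle$ over $\{n\in N:\|n\|\le M+1\}$. Put $v=u_0+\bar n$ and $z=j'(v)$. There is $\lambda\ge0$ such that
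$$\theta z-h+\lambda\bar n\in R(A),$$
and $\lambda=0$ unless $\|\bar n\|=M+1$. It suffices to show that $\lambda=0$.

Let $\chi$ be the characteristic function of an arc of length $\theta$, and put $\chi_k(r,s)=\chi(k(r+s))$. In each variable separately, $\chi_k\to\theta$ weak\* in $L^\infty$. The functions $u_k=\chi_kv-\bar n$ satisfy
$$\|u_k-u_0\|^2=\int(1-\chi_k)v^2\to(1-\theta)\|v\|^2<\delta^2.$$
So, for large $k$, $f(u_k+\cdot)$ has a minimizer $n_k$ on $N$ with $\|n_k\|\le M$. It satisfies $j'(u_k+n_k)-h\in R(A)$. Since $j'(u_k+\bar n)=\chi_kz$, monotonicity gives
$$\langle\chi_kz-h,\ \bar n-n_k\rangle\ge0 .$$

We have $B^*(\chi_kz)\to\theta B^*z$ a.e., and hence in $L^2(\mathbb T)$ by dominated convergence. By (3), $\langle\chi_kz-\theta z,\bar n-n_k\rangle\to0$. It follows that $\limsup\lambda\langle\bar n,\bar n-n_k\rangle\le0$. If $\lambda>0$, then $\|\bar n\|=M+1$ and $\langle\bar n,\bar n-n_k\rangle\ge M+1$, a contradiction. □

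**Proposition 3.5.** *Condition (II) implies (G).*

**Proof.** *Step 1. It is enough to have (8) for $\sigma T<0$.* For $\kappa=-1$ this is clear, because $J$ is even. Let $\kappa=1$, and suppose that the restricted condition holds with a constant $C\ge\max\{1,\xi_0\}$. Let $T\ge8C^2$ and $J(T)\le T^2/(8C^2)$. Negative $T$ are handled by reflection. Put $\tau=4CJ(T)/T\in(0,T]$.

If $j(-T)>\tau T$, then $j(\xi)+\tau\xi$ attains its minimum over $\mathbb R$ at some $\xi\in[-T,0]$. There $-\tau\in\partial j(\xi)$ and $j(\xi)\le\tau|\xi|\le T^2$. So (8) gives $\tau\le3CJ(T)/T$, which is false.

Hence $J(-T)\le8CJ(T)\le T^2/C$. Now (8) at $-T$ covers the positive $\sigma$, and (G) holds with constant $8C^2$.

*Step 2. A perturbation.* Suppose that (II) holds and (G) fails. By Step 1 and reflection, for arbitrarily large integers $k$ there are $T\ge k$ and $\sigma\in\partial j(\xi)$ with $\sigma<0$ such that
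$$J(T)\le T^2/k,\qquad|\sigma|>k\rho\,\big(T^2+\xi^2+j(\xi)\big),\qquad\rho:=J(T)/T^3.\tag{13}$$
We suppress the index $k$, take $k$ large, and understand limits as $k\to\infty$. Since $\rho T^2\ge c$, we have $|\sigma|\to\infty$.

Take $u_0,z_0,\delta,M$ from Lemma 3.3. The function $w=j^*(z_0)+|z_0|$ is non-negative and integrable. Fix $b>0$ such that
$$V=\Big\{r:\int(w(r,s)+w(s,r))\,ds\le b\Big\}$$
has positive measure. Put
$$L=32M,\qquad K=32(2+b/c),\qquad\eta=L^2/T^2,\qquad\varepsilon=K\rho T^2/|\sigma| .$$
Both $\eta$ and $\varepsilon$ tend to zero. Choose $E\subset V$ with $|E|=\eta\le1/4$.

The set $W=\{(r,s)\in E\times(\mathbb T\setminus E):|z_0(r,s)|\le4b\}$ has measure at least $\eta/2$. Average over the arcs $I$ of length $\varepsilon$. We find an arc $I$ and a set $\Gamma\subset W\cap\{r+s\in I\}$ with $|\Gamma|=\varepsilon\eta/2$. By (13),
$$|\Gamma|\big(T^2+\xi^2+j(\xi)\big)\to0,\qquad\eta J(T)\to0,\qquad|\sigma||\Gamma|T=\tfrac12K\eta J(T).\tag{14}$$
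For $n=Bp\in N$, we have $\int_\Gamma n^2\le4\varepsilon\|p\|_2^2\le2\varepsilon\|n\|^2$. By the Cauchy-Schwarz inequality,
$$\int_\Gamma|n|\le|\Gamma|\,T/16\qquad\text{if }\|n\|\le M.\tag{15}$$

Let $\bar n=B(\frac T2\mathbf 1_E)$ and $Z=(E\times\mathbb T)\cup(\mathbb T\times E)$. Then $\bar n$ vanishes off $Z$ and equals $T/2$ on $\Gamma$. Moreover $|\bar n|\le T$, $j(\bar n)\le J(T)$ and $|Z|\le2\eta$. Define
$$v=u_0\ \text{ off }Z,\qquad v=\bar n\ \text{ on }Z\setminus\Gamma,\qquad v=\xi\ \text{ on }\Gamma,\qquad u=v-\bar n .$$
By (14), $u-u_0=(\xi-T/2)\mathbf 1_\Gamma-u_0\mathbf 1_Z\to0$ in $H$, and $F(v)\le F(u_0)+o(1)$. The functions $v-u_0$ are bounded in $H$ and supported in $Z$, so $\langle h,v-u_0\rangle\to0$. Thus $g(u)\le f(v)\le g(u_0)+o(1)$. Lemma 3.3 gives $n\in N$ with $\|n\|\le M$ and $f(u+n)\le f(v)$.

*Step 3. Comparison of energies.* Consider the non-negative integrand $d(\zeta)=j(\zeta)+j^*(z_0)-z_0\zeta$. Since $z_0-h\perp N$ and $u+n-v\in N$, we have $\int d(u+n)\le\int d(v)$.

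Off $Z$ we have $d(v)=0$. On $Z\setminus\Gamma$ we have $d(v)\le J(T)+Tw$, while $\int_Zw\le b\eta$ and $T\le J(T)/c$. Hence
$$\int d(v)\le\int_\Gamma d(\xi)+(2+b/c)\,\eta J(T).$$
On $\Gamma$ we have $u+n=\xi-T/2+n$ and $|\sigma|/2\le z_0-\sigma\le2|\sigma|$. So, on $\Gamma$,
$$d(u+n)\ge d(\xi)+(z_0-\sigma)(T/2-n)\ge d(\xi)+|\sigma|T/4-2|\sigma||n| .$$
By (15) and (14),
$$\int d(u+n)\ge\int_\Gamma d(\xi)+\tfrac18|\sigma||\Gamma|T=\int_\Gamma d(\xi)+2(2+b/c)\,\eta J(T).$$
This contradicts the upper bound. □

**Proof of Theorem 3.1.** (b) Necessity follows from Propositions 3.4 and 3.5, since (II) implies (III).

Conversely, assume (G) and (L). Write $h=h_0+\theta z_0$ with $h_0\in R(A)$ and $z_0\in\partial F(v_0)$. Let $u\in\operatorname{dom}g$, take $u_k$ as in (7), and choose $y_k\in\partial g(u_k)$. Lemma 2.2 gives $v_k=u_k+Bp_k$ with $y_k+h\in\partial j(v_k)$ a.e. and with $\int j(v_k)$ bounded. By (3) and (4), $\|p_k\|_1$ is bounded.

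Since $y_k+h-\theta z_0\in R(A)$, Proposition 3.2 applies with a single $\Lambda$. So $(p_k)$ is bounded in $L^2$. By (6), $f(v_k)=g(u_k)\to g(u)$. Any weak cluster point $p$ of $(p_k)$ satisfies $f(u+Bp)\le g(u)$. This proves (II).

(c) By Lemma 2.1 and (b), it suffices to show that (G₀) for $j$ is equivalent to (G) for $j_1$. From $\min\{j(\xi/2),\xi^2/8\}\le j_1(\xi)\le\min\{j(\xi),\xi^2/2\}$ we get
$$\tfrac12m(T/2)\le J_1(T)\le m(T).$$
Put $\rho_1(T)=J_1(T)/|T|^3$. Then (G₀) is equivalent to the existence of $C\ge1$ with
$$\rho_1(S)\le C\rho_1(T)\qquad\text{for }|S|\ge|T|\ge C.\tag{16}$$

Assume (16), and let $\sigma=j_1'(\xi)\ne0$ and $|T|\ge C$. With $S=2\operatorname{sign}(\sigma)\max\{|T|,|\xi|\}$, we have $J_1(S)\ge\sigma(S-\xi)\ge|\sigma||S|/2$. So $|\sigma|\le8C\rho_1(T)(T^2+\xi^2)$, which gives (G) for $j_1$.

Conversely, assume (G) for $j_1$, and let $|S|\ge|T|\ge C$. If $J_1(T)>T^2/C$, then $\rho_1(S)\le1/|S|\le C\rho_1(T)$. Otherwise (8) at $\xi=\pm S$ gives $j_1(\xi)\le|S||j_1'(\xi)|\le3C\rho_1(T)|S|^3$. In both cases $\rho_1(S)\le6C\rho_1(T)$.

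(a) Assume (I). By (4), $\operatorname{dom}F^*$ contains a ball of $L^\infty$. So the closed subspace in (I) is $H$. The function $(f+\delta_N)^*$ is finite on the absorbing set $\operatorname{dom}f^*-R(A)$, and is therefore bounded above near $0$. Thus $f(n)\ge\alpha\|n\|-\beta$ on $N$, for some $\alpha>0$ and $\beta\in\mathbb R$.

Suppose that $J(T_k)/T_k^2\to0$ and $|T_k|\to\infty$. For $L>0$, take $n_k=B(\frac{T_k}2\mathbf 1_{E_k})$ with $|E_k|=L^2/T_k^2$. As in Step 2 above, $f(n_k)\to0$, whereas $\|n_k\|^2\to L^2/2$. This is impossible for large $L$.

Conversely, let the lower limit be positive. Then there is $C$ such that $J(T)\ge2\tau T$ for all $\tau\neq0$ and $T=C(1+|\tau|)\operatorname{sign}\tau$. If $j(T)\ge\tau T$, convexity gives $j^*(\tau)\le\tau T$. Otherwise $j(\kappa T)\ge\tau T$, and $j^*(\kappa\tau)\le\tau T$. Hence
$$\min\{j^*(\tau),j^*(\kappa\tau)\}\le C|\tau|(1+|\tau|).$$
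Given $y\in H$ and $0\le r<s<1$, put $\tau=y(r,s)+\kappa y(s,r)$. Define $(z(r,s),z(s,r))$ to be $(\tau,0)$ if $j^*(\tau)\le j^*(\kappa\tau)$, and $(0,\kappa\tau)$ otherwise. Then $z\in\operatorname{dom}F^*$ and $B^*z=B^*y$. So $\operatorname{dom}F^*+R(A)=H$, and (I) holds. □

## 4. Characterizing Potentials and Forcing Terms

In this section we evaluate the criteria. We begin with Lipschitz potentials, which include the finite sublinear ones.

**Corollary 4.1.** *Let $j$ be Lipschitz on $\mathbb R$, with asymptotic slopes $\sigma_-<0<\sigma_+$. Then (I) fails. Each of (II) and (III) holds if and only if*
$$h=h_0+h_1,\qquad h_0\in R(A),\qquad\sigma_-+\delta\le h_1\le\sigma_+-\delta\ \text{ a.e., for some }\delta>0.\tag{17}$$

**Proof.** Here $J(T)$ is comparable to $|T|$ at infinity and $\partial j$ is bounded. So (I) fails, while (G) and (G₀) hold. Elements of $R(\partial F)$ take values in $[\sigma_-,\sigma_+]$, so (L) implies (17). Conversely, under (17) and for $\theta$ close to $1$, the function $h_1/\theta$ takes values in a compact subset of $(\sigma_-,\sigma_+)$. It therefore belongs to $\partial F(v_0)$ for a bounded $v_0$. □

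Condition (17) is the one under which Bahri and Brezis [3] solved the Dirichlet problem for bounded forcing and a continuous nonlinearity (see also [6]).

**Corollary 4.2.** *Let $j(\xi)=|\xi|^q/q$ with $1<q<2$. Then (I) fails. Each of (II) and (III) holds if and only if $B^*h\in L^{2/(q-1)}(\mathbb T)$.*

**Proof.** The assertion on (I) follows from Theorem 3.1(a). Conditions (G) and (G₀) hold, because $|\xi|^{q-1}\le|T|^{q-3}(T^2+\xi^2)$. With $\nu=2/(q-1)$ we have $R(\partial F)=L^\nu$, so (L) says that $h\in R(A)+L^\nu$. This implies $B^*h\in L^\nu$. Conversely, if $Bp$ is the projection of $h$ on $N$, then $B^*h=2p+2\kappa\int p$. So $B^*h\in L^\nu$ gives $Bp\in L^\nu$. □

In the following examples $h=0$, so (L) holds.

**Example 4.3.** Let $j(\xi)=(\xi^+)^\alpha+(\xi^-)^q$ with $1\le q\le\alpha$. With Dirichlet conditions, $J(T)=|T|^\alpha+|T|^q$. Then (II) always holds, and (I) holds exactly when $\alpha\ge2$.

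With Neumann conditions, (II) and (III) hold exactly when $q\ge2$ or $q=\alpha$. Indeed, in the remaining cases $m(T)/m(-T)\to\infty$ as $T\to+\infty$, which violates (G₀). In the same way, $j(\xi)=e^\xi-1-\xi$ satisfies (I) with Dirichlet conditions and violates (III) with Neumann conditions.

**Example 4.4.** Let $j$ be even and vanish on $[0,1]$, with $j'=k!$ on the interval $((k!)^2,((k+1)!)^2)$ for $k\ge1$. Then $j(\xi)\le|\xi|^{3/2}$. For $T=(k!)^2$ we have $j(2T)\ge k\,j(T)$. So (G₀) fails, and (III) fails for both boundary conditions.

The last example separates (II) from (III).

**Example 4.5.** Put $\gamma_2=2$, $T_k=k\gamma_k^3$ and $\gamma_{k+1}=k^2\gamma_k^3$ for $k\ge2$. Let $j$ be even, with right derivative $\psi$ given by
$$\psi(\xi)=\xi\ \text{ on }[0,2),\qquad\psi(\xi)=\gamma_k^3\ \text{ on }[\gamma_k,T_k],\qquad\psi(\xi)=\xi^2/\gamma_{k+1}\ \text{ on }[T_k,\gamma_{k+1}).$$
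The function $\psi$ is non-decreasing, and $\omega(\xi)=\min\{\psi(\xi),\xi\}/\xi^2$ is non-increasing on $(0,\infty)$. For $S\ge T>0$,
$$m(S)/S^3\le2\omega(S)\le2\omega(T/2)\le8\,m(T)/T^3 .$$
So (III) holds.

On the other hand, $J(T_k)\le2T_k^2/k$. At $\xi=\gamma_{k+1}$ we have $\xi^3\in\partial j(\xi)$, $j(\xi)\le\xi^2$ and $T_k\le\xi$. For large $k$, (8) at $T_k$ would give $\xi^3\le3C\xi^2$. So (II) fails.

## 5. Clarke-Ekeland Dual Least Action Principle

The dual action of (1) is
$$\phi(y)=\tfrac12\langle A_0^{-1}y,y\rangle+f^*(y),\qquad y\in R(A).$$
We call $y$ a *critical point* if $-A_0^{-1}y\in\partial(f^*+\delta_{R(A)})(y)$. Every local minimizer at which $\phi$ is finite is a critical point. Under (III), there is then $n\in N$ such that $v=-A_0^{-1}y+n$ satisfies $y\in\partial f(v)$. Since $Av=-y$, the function $v$ solves (1). Theorem 3.1 therefore yields solutions of (2) for unbounded forcing terms.

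**Theorem 5.1.** *Assume (G₀). If $h$ satisfies (L), then every critical point $y$ of $\phi$ gives a solution of (2) in $-A_0^{-1}y+N$. If also $\limsup_{|\xi|\to\infty}j(\xi)/\xi^2<1/2$, then for every $\theta\in(0,1)$,*
$$R(A)+\theta R(\partial F)\subset R(A+\partial F)\subset R(A)+R(\partial F).$$
*In particular, for $1<q<2$ and $h\in H$, the equation $Au+|u|^{q-2}u=h$ has a solution in the domain of $A$ if and only if $B^*h\in L^{2/(q-1)}(\mathbb T)$.*

**Proof.** The first assertion follows from Theorem 3.1(c). Under the growth hypothesis, $j^*(\tau)\ge\gamma\tau^2/2-C$ for some $\gamma>1$ and some $C$. Let $h\in R(A)+\theta R(\partial F)$. Then $\phi$ is proper. Since $A_0^{-1}$ is compact and has norm at most one, $\phi$ is weakly lower semi-continuous and coercive. So it has a minimizer, which gives the first inclusion. The second is immediate.

For the power nonlinearity, $R(\partial F)=L^{2/(q-1)}$ is a linear space, so the three sets coincide. Their description is in the proof of Corollary 4.2. □

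The range theorems of Brezis and Nirenberg [8] identify the closure and the interior of $R(A+\partial F)$. For these powers the range is a proper dense subspace, so its closure and interior do not determine it.

Finally, we show that the principle can survive the failure of (III). The proof adapts the level set estimates for bounded data in [15, 9, 3] to an arbitrary potential.

**Theorem 5.2.** *Let $h\in R(A)+\theta z_0$, where $0<\theta<1$, $z_0\in\partial F(v_0)$ and $v_0,z_0\in L^\infty$. Then, with no growth condition on $j$ beyond (4), every critical point $y$ of $\phi$ gives a bounded solution of (2) in $-A_0^{-1}y+N$.*

**Proof.** The function $u=-A_0^{-1}y$ is bounded, and $y\in\partial g(u)$. Lemma 2.2 gives $v=u+Bp$ with $z:=y+h\in\partial j(v)$ a.e. It suffices to show that $p$ is bounded. Put $\mu=\max\{\|u\|_\infty,\|v_0\|_\infty,\xi_0\}$ and $\tilde z=z-\theta z_0\in R(A)$. By monotonicity and (4),
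$$\tilde z\operatorname{sign}v\ge(1-\theta)c\qquad\text{where }|v|>\mu.\tag{18}$$

Suppose first that $j$ is finite. Then there is $C$ such that $\tilde z\ge-C$ where $v\ge-\mu$, and $\tilde z\le C$ where $v\le\mu$. For $\lambda>2\mu$, put $E_\lambda=\{|p|>\lambda\}$ and $\chi=\mathbf 1_{E_\lambda}\operatorname{sign}p$.

The function $B\chi$ vanishes unless one coordinate lies in $E_\lambda$. Where it is non-zero it has the sign of $Bp$, so $\tilde zB\chi\ge-2C$. If one coordinate lies in $E_\lambda$ and the other lies outside $E_{\lambda-2\mu}$, then $|B\chi|=1$ and $|Bp|>2\mu$, so (18) gives $\tilde zB\chi\ge(1-\theta)c$. Hence
$$0=\langle\tilde z,B\chi\rangle\ge2|E_\lambda|\Big((1-\theta)c\,(1-|E_{\lambda-2\mu}|)-2C|E_{\lambda-2\mu}|\Big).$$
For large $\lambda$ this forces $|E_\lambda|=0$.

Now suppose that $j$ takes the value $+\infty$. By reflection we may assume that it does so at a positive point. Then $Bp$ is bounded above. If $\kappa=-1$, it follows that $p$ is bounded. If $\kappa=1$, then $p$ is bounded above. Wherever $p(r)$ is sufficiently negative, we then have $v(r,\cdot)<-\mu$ and $v(\cdot,r)<-\mu$, so $B^*\tilde z(r)<0$ by (18). Such $r$ form a null set. □

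**Remark 5.3.** Theorem 5.2 covers $h=0$. So the principle holds for the potential of Example 4.4, although (III) fails there. Together with Corollary 4.2 and Example 4.5, this shows that none of the implications
$$\text{(I)}\Rightarrow\text{(II)}\Rightarrow\text{(III)}\Rightarrow\text{every critical point of }\phi\text{ gives a solution}$$
can be reversed for the string, even with an even potential and no forcing.
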